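# Controllability of second-order polyhedral differential inclusions with several delays and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize exact controllability, in the class of infinitely differentiable arcs, of second-order delay differential inclusions whose graph is a polyhedral cone. State constraints and any finite number of constant delays, commensurate or not, are allowed. The criterion has two parts. The characteristic inequalities must have the same implicit equalities at every real exponent, and the kernel of these equalities must satisfy a weighted Lipschitz condition in the complex exponent. The second part reduces to a rank test for commensurate delays and, for fixed coefficients, for almost every vector of delays. The exceptional delays can nevertheless form a residual set. We deduce a sufficient condition for joining bounded arcs of nonconic inclusions. Under the controllability criterion, with homogeneous implicit equalities, we also prove that the Euler–Lagrange inclusion is necessary for optimality away from the ends of the time interval.

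**Key words:** Polyhedral, delay differential inclusion, state constraints, controllability, incommensurate delays, Euler–Lagrange inclusion

## 1. Introduction

Optimality conditions for differential inclusions are closely tied to controllability, which supplies the admissible variations of an arc. Demir Sağlam and Mahmudov [6] study a Bolza problem for the polyhedral inclusion $x''(t)\in F(x(t),x'(t),x(t-h))$ with state constraints. They derive an Euler–Lagrange inclusion from discrete approximations, prove that it is sufficient for optimality, and leave its necessity aside. Variations are hard to construct in this setting. The state is a function, so a variation has to be switched off exactly on a whole interval, and the state constraints must hold while this is done. This leads to the question of the present paper: *when can one arc of a polyhedral delay inclusion be steered exactly onto another?*

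Without delay and without state constraints the answer is classical. The paper [4] treats linear systems with positive controls, and Aubin, Frankowska and Olech [1] characterize controllable convex processes with full domain through the adjoint process. State constraints destroy the full domain. The paper [11] allows them for right-invertible systems, and the papers [8, 13] treat discrete time under domain conditions. For retarded equations with constrained controls, the paper [17] studies approximate controllability.

Exact controllability of unconstrained delay equations has been studied in the sense of Willems [20]. For commensurate delays, the papers [9, 16] prove that it is equivalent to constant rank of the characteristic matrix. For incommensurate delays the rank condition is still necessary, and a Bézout-type condition is sufficient, but the equivalences of the commensurate theory break down [10, 19]. The paper [5] gives related frequency criteria for difference equations.

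We give a necessary and sufficient condition for all conic polyhedral inclusions and all constant delays, in the class of smooth arcs (Theorem 5.1). No domain, invertibility or interior point assumption is made. The condition contains a quantitative estimate that reflects small divisors. We then prove that, for fixed coefficients, this estimate follows from the rank test for almost every vector of delays (Theorem 5.2). For incommensurate delays we have not found either theorem in the literature, even when all the constraints are equations.

The paper is organized as follows.

In Section 2, the inclusion, the notions of controllability and the spectral conditions are introduced.

In Section 3, strict solvability of the characteristic inequalities at each real exponent is shown to produce a solution with compact support. This is a continuous analogue of Poincaré's theorem on multiples of positive polynomials [15] and of the local-global principle of Einsiedler, Mouat and Tuncel [7].

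In Section 4, the equality constraints are treated. We construct an entire projection onto their kernel and prove a lower bound for coprime exponential polynomials at almost all delays. The cutoff and $\bar\partial$-correction used there follow the method of Hörmander, as developed in [3]. Treil and Wick [18] obtained bounded analytic projections in the disc from estimates on the variation of a family of subspaces.

In Section 5, the two main theorems are proved and applied to nonconic inclusions and to the problem of [6].

## 2. Necessary concepts and statement of the problem

Vector inequalities are understood componentwise. A star denotes transposition without conjugation, and $D=d/dt$. Let $h_1,\dots,h_q>0$ and $H=\max_j h_j$. We consider the inclusion

$$x''(t)\in F\big(x(t),x'(t),x(t-h_1),\dots,x(t-h_q)\big),\tag{2.1}$$

$$F(x,v,y_1,\dots,y_q)=\Big\{a:\ A_0x+A_1v+\sum_{j=1}^qA_{2,j}y_j-Ba\le d\Big\},$$

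with real $m\times n$ matrices and $d\in\mathbb R^m$. For $q=1$ this is the inclusion of [6]. Polyhedral state constraints are rows involving only $x(t)$, and equations are pairs of opposite rows. Controls, higher derivatives and neutral terms can be included by adding components to $x$.

The *characteristic matrix* is

$$R(s)=s^2B-sA_1-A_0-\sum_{j=1}^qe^{-h_js}A_{2,j}.$$

With $e^{-\tau D}x(t)=x(t-\tau)$, the inclusion reads $R(D)x+d\ge0$. We call the left-hand side the *slack*. The matrix formed by the rows of $R$ with indices in $I$ is denoted by $R_I$. A *trajectory* is a function $x\in C^\infty(\mathbb R,\mathbb R^n)$ satisfying (2.1) for all $t$.

**Definition 2.1** Let $d=0$. The inclusion is *controllable* if for any trajectories $x^-,x^+$ there are $T>0$ and a trajectory $x$ such that $x(t)=x^-(t)$ for $t\le0$ and $x(t)=x^+(t-T)$ for $t\ge T$.

It is *uniformly controllable* if there is $L>H$ with the following property. Whenever $x^\pm\in C^\infty(\mathbb R,\mathbb R^n)$ satisfy (2.1) on $[0,L]$, some smooth $x$ satisfies (2.1) on $[0,L]$, equals $x^-$ on $(-\infty,0]$, and equals $x^+$ on $[L-H,\infty)$.

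The first notion is that of [20]. The second says that every history with a smooth feasible continuation of length $L$ can be steered to every final segment that is smoothly attainable in time $L$ from some history.

For real $s$, the set of *implicit equalities* is

$$I(s)=\{i:\ R_i(s)v=0\ \text{for every }v\in\mathbb R^n\text{ with }R(s)v\ge0\}.$$

By Farkas' lemma, $i\in I(s)$ if and only if $R(s)^*\lambda=0$ for some $\lambda\ge0$ with $\lambda_i>0$. This equation says that $e^{-st}\lambda$ solves the homogeneous Euler–Lagrange equation of [6].

We use the weight

$$\omega(s)=(2+|s|^2)\cosh(\operatorname{Re}s),\qquad s\in\mathbb C.$$

Here $\omega\ge2$, the function $\log\omega$ is subharmonic, and $|\nabla\log\omega|\le2$. Hence

$$\omega(s')\le\omega(s)^4\quad\text{if }|s-s'|\le1.\tag{2.2}$$

A function on $\mathbb C$ is *moderate* if it is bounded by a power of $\omega$. Since $\omega\ge2$, constant factors can be absorbed into such powers. Unless it is explicitly fixed, an exponent $N$ may increase from one occurrence to the next.

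Let $\mathcal P$ be the ring of finite sums $\sum_jp_j(s)e^{-\tau_js}$ with real polynomials $p_j$ and real $\tau_j$. Its elements and their derivatives are moderate. For a matrix $E$ over $\mathcal P$, let $K(s)$ be the complex kernel of $E(s)$. We say that $E$ satisfies *condition* (L) if, for some $N$,

$$\operatorname{dist}(v,K(s'))\le\omega(s)^N|s-s'|\,|v|\quad\text{for all }s,s'\in\mathbb C,\ |s-s'|\le1,\ v\in K(s).\tag{L}$$

A matrix without rows satisfies (L). Condition (L) implies that $\operatorname{rank}E(s)$ is constant: for $s'$ near $s$, the orthogonal projections $K(s)\to K(s')$ and $K(s')\to K(s)$ are both injective.

Suppose $E$ has constant rank $r$, and let $\Delta=\det E_{\alpha\beta}\not\equiv0$ be a minor of order $r$. Let $X_\Delta$ have the adjugate of $E_{\alpha\beta}$ in its $(\beta,\alpha)$ block and zeros elsewhere, and put

$$Q_\Delta=\Delta\,\mathrm{Id}-X_\Delta E.\tag{2.3}$$

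For $r=0$ take $\Delta=1$ and $X_\Delta=0$. The rows $\alpha$ of $EQ_\Delta$ vanish, and these rows of $E$ span its row space wherever $\Delta\ne0$. Therefore

$$EQ_\Delta=0,\qquad Q_\Delta(s)v=\Delta(s)v\quad(v\in K(s)).\tag{2.4}$$

Placing all the $Q_\Delta$ side by side gives a matrix $G_E$ over $\mathcal P$ whose range at every $s$ is $K(s)$.

Finally, $\hat g(s)=\int g(t)e^{-st}dt$. By the Paley–Wiener theorem, an entire function is the transform of a smooth function supported in $[-a,a]$ if and only if it is $O\big((1+|s|)^{-k}e^{a|\operatorname{Re}s|}\big)$ for every $k$.

## 3. Solutions with compact support for delay differential inequalities

We begin with one inequality.

**Lemma 3.1** *Let $p\in\mathcal P$ be positive on $\mathbb R$. Then there is a nonzero $\phi\in C_c^\infty(\mathbb R)$ with $\phi\ge0$ and $p(D)\phi\ge0$.*

**Proof** Write $p=\sum_{j=0}^Jp_j(s)e^{-\tau_js}$ with $\tau_0<\dots<\tau_J$ and $p_j\neq0$, and let $\nu=\max_j\deg p_j$. For integers $k>\nu$ put $\phi_k(t)=\max\{0,k^2-t^2\}^k$. It suffices to prove $p(D)\phi_k\ge0$ for some $k$, because we can then mollify.

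Suppose instead that $p(D)\phi_k(t_k)<0$ for every $k$. Then $-k+\tau_0<t_k<k+\tau_J$, and along a subsequence $t_k/k\to\xi\in[-1,1]$.

If $|\xi|<1$, then for bounded $\theta$ and large $k$,

$$\frac{\phi_k(t_k+\theta)}{\phi_k(t_k)}=\Big(1+\frac{\theta}{k+t_k}\Big)^k\Big(1-\frac{\theta}{k-t_k}\Big)^k\to e^{\sigma\theta},\qquad\sigma=\frac1{1+\xi}-\frac1{1-\xi}.$$

These polynomials converge locally uniformly in $\mathbb C$, so their derivatives converge too. Thus $p(D)\phi_k(t_k)/\phi_k(t_k)\to p(\sigma)>0$, a contradiction.

Let $\xi=-1$, and put $u_j=t_k-\tau_j+k$. Then $u_0>0$ and $k/u_0\to\infty$. Terms with $u_j\le0$ vanish. If $u_j>0$, Leibniz' rule applied to $u^k(2k-u)^k$ gives

$$\phi_k^{(i)}(t_k-\tau_j)=(1+o(1))\,(k/u_j)^i\,\phi_k(t_k-\tau_j),\qquad 0\le i\le\nu.$$

The leading coefficient of $p_0$ is positive, since $p(s)>0$ for large $s$. Hence the term with $j=0$ is at least $c\,\phi_k(t_k-\tau_0)$, where $c>0$. The modulus of a term with $j\ge1$, divided by $\phi_k(t_k-\tau_0)$, is at most

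$$C\Big(\frac k{u_j}\Big)^{\nu}\Big(\frac{u_j}{u_0}\Big)^k\le C\Big(\frac k{u_0}\Big)^\nu\exp\Big(-\frac{(k-\nu)(\tau_j-\tau_0)}{u_0}\Big)\to0.$$

This is again a contradiction. The case $\xi=1$ reduces to this one on replacing $p(s)$ by $p(-s)$ and $t_k$ by $-t_k$. □

**Theorem 3.2** *Let $E$ and $M$ be matrices over $\mathcal P$ with the same number of columns, and let $E$ have constant rank on $\mathbb C$. Suppose that for every real $s$ there is a real vector $v$ with $E(s)v=0$ and $M(s)v>0$. Then there is a real $y\in C_c^\infty$ such that $E(D)y=0$ and every component of $M(D)y$ is nonnegative and not identically zero.*

**Proof** By substituting $y=G_E(D)z$ and replacing $M$ with $MG_E$, we may assume that there are no equations.

We first find a vector $v$ over $\mathcal P$ with $M(s)v(s)>0$ for all real $s$. A nonzero element of $\mathcal P$ has a constant sign for large $s$, and this orders the field of fractions of $\mathcal P$. Gordan's alternative holds over every ordered field. Thus, over this field, either $Mv>0$ is solvable or $M^*\lambda=0$ has a nonzero solution $\lambda\ge0$. The second possibility contradicts the hypothesis at large $s$.

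Clearing denominators, we get $a>0$ and a vector $v_+$ over $\mathcal P$ with $Mv_+>0$ on $[a,\infty)$. In the same way, after increasing $a$, we get $v_-$ with $Mv_->0$ on $(-\infty,-a]$. A partition of unity and the Weierstrass theorem give a polynomial vector $v_0$ with $Mv_0>0$ on $[-a-2,a+2]$. Put

$$v=v_0+e^{k(s-a-1)}v_++e^{-k(s+a+1)}v_-.$$

On $[-a-2,a+2]$, the contribution of the second term to $Mv$ is positive for $s\ge a$, and it tends to zero uniformly for $s\le a$ as $k\to\infty$. The third term behaves symmetrically. So $Mv>0$ on this interval for large $k$.

For $s\ge a+2$, the components of $Mv_+$ are at least $e^{-Cs}$, while $|Mv_0|+|Mv_-|\le e^{Cs}$ and $s-a-1\ge s/(a+2)$. Hence the second term dominates there for large $k$. The third dominates for $s\le-a-2$. Thus $Mv>0$ on $\mathbb R$.

Let $p_i=(Mv)_i$, let $\phi_i$ be given by Lemma 3.1, and let $\phi$ be the convolution of all the $\phi_i$. For $y=v(D)\phi$, the $i$-th component of $M(D)y$ is $p_i(D)\phi\ge0$. Its integral is $p_i(0)\int\phi>0$. □

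Note that a suitable finite nonnegative combination of translates of $y$ makes every component of $M(D)y$ at least $1$ on a given compact interval. Its support extends beyond that interval by a fixed amount at most.

## 4. Solvability conditions for equations with incommensurate delays

The following estimate is classical (compare [2, Chapter 3]). We include a short proof.

**Lemma 4.1** *Let $0\ne p\in\mathcal P$, and let $\delta(s)$ be the minimum of $1$ and the distance from $s$ to the zeros of $p$. There is $N$ such that every disc of radius $1$ contains at most $N$ zeros, and*

$$|p(s)|\ge\delta(s)^N\omega(s)^{-N}\qquad(s\in\mathbb C).$$

**Proof** Let $V$ be the complex span of the functions $\zeta^ie^{-\tau_j\zeta}$ with $i\le\deg p_j$, and let $k=\dim V$. This is the solution space of an ordinary differential equation of order $k$ with constant coefficients. On $V$ the norms

$$\|u\|=\max_{|\zeta|\le1}|u(\zeta)|,\qquad\max_{|\zeta|\le5}|u(\zeta)|,\qquad\max_{i<k}|u^{(i)}(0)|$$

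are equivalent. Jensen's inequality, centered at a point where $|u|=\|u\|$, bounds the number of zeros of a nonzero $u\in V$ in the unit disc. This applies to all the translates $p(s+\cdot)$.

Translation by $-s$ has moderate norm on $V$, so $\|p(s+\cdot)\|\ge\omega(s)^{-N}$. Suppose $\delta=\delta(s)>0$, and put $u=p(s+\cdot)/\|p(s+\cdot)\|$. Cauchy's estimates give $\max_{|\zeta|\le\delta/2}|u|\ge c\delta^k$. The function $-\log|u|$ is nonnegative and harmonic for $|\zeta|<\delta$. Harnack's inequality therefore gives $|u(0)|\ge(c\delta^k)^3$. □

**Theorem 4.2** *If a matrix $E$ over $\mathcal P$ satisfies (L), then there is a moderate entire matrix function $\Pi$ such that $\Pi(s)$ is a projection onto $K(s)$ for every $s$.*

**Proof** Fix $\Delta$ and $Q=Q_\Delta$ as in (2.3). By (2.4), $Q/\Delta$ is a projection onto $K(s)$ wherever $\Delta\ne0$. We shall remove its poles.

Fix an exponent $N$ valid both in (L) and in Lemma 4.1 for $\Delta$. For a large integer $\kappa$ put

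$$\gamma=4\kappa N+N+1,\qquad U=\{s:\ |\Delta(s)|\,\omega(s)^\gamma<2\}.$$

Lemma 4.1 gives $\delta(s)<\omega(s)^{-4\kappa}$ on $U$.

Choose a point $s_0$ in each component of $U$. By (2.2), the part of $U$ within distance $1/2$ of $s_0$ is covered by at most $N$ discs of radius $\omega(s_0)^{-\kappa}$. If $2N2^{-\kappa}<1/2$, connectedness shows that the component lies within distance $2N\omega(s_0)^{-\kappa}$ of $s_0$. For large $\kappa$, independent of the component, we therefore have on it

$$\omega(s)^N|s-s_0|\le2N\omega(s_0)^{4N-\kappa}\le\tfrac12.$$

By (L) and constancy of the rank, $K(s)$ is then complementary to $K(s_0)^\perp$. The projection $\Pi_U(s)$ onto $K(s)$ along $K(s_0)^\perp$ has norm at most $2$. It is holomorphic, since $K(s)$ has local holomorphic bases.

Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$\chi=\chi_0(|\Delta|^2\omega^{2\gamma}),\qquad\widetilde\Pi=\chi\,\Pi_U+(1-\chi)\,Q/\Delta.$$

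This is a smooth moderate projection onto $K(s)$. Its derivative $\bar\partial\widetilde\Pi=(\bar\partial\chi)(\Pi_U-Q/\Delta)$ is moderate and is supported where $|\Delta|\ge\omega^{-\gamma}$. Hence $W=\Delta^{-2}\bar\partial\widetilde\Pi$ is smooth and moderate. Moreover, $W(s)$ maps into $K(s)$ and vanishes on $K(s)$. By (2.4),

$$\bar\partial\widetilde\Pi=Q\,W\,(\Delta\,\mathrm{Id}-Q).$$

We now use Hörmander's theorem [12, Theorem 4.4.2]: if $\varphi$ is subharmonic on $\mathbb C$ and $\int|W|^2e^{-\varphi}<\infty$, then $\bar\partial u=W$ has a solution with $\int|u|^2e^{-\varphi}(1+|s|^2)^{-2}<\infty$. Apply it to each entry, with $\varphi$ a large multiple of $\log\omega$. The solution $u$ is smooth because $W$ is smooth. The function

$$\Pi=\widetilde\Pi-Q\,u\,(\Delta\,\mathrm{Id}-Q)$$

is entire. The subtracted term maps into $K(s)$ and vanishes on $K(s)$, so $\Pi(s)$ is still a projection onto $K(s)$. Finally, $|\Pi|^2$ is integrable against a negative power of $\omega$. The mean value inequality and (2.2) show that $\Pi$ is moderate. □

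**Lemma 4.3** *Let $E$ satisfy (L). There are $b,k$ with the following property. If $e\in C_c^\infty$ is real, is supported in $[\alpha,\beta]$, and $\hat e(s)$ lies in the range of $E(s)$ for all $s$, then $E(D)g=e$ for some real smooth $g$ supported in $[\alpha-b,\beta+b]$. Moreover, $\|g\|_{C^2}\le C\|e\|_{C^k}$, where $C$ depends only on $E$ and $\beta-\alpha$.*

**Proof** By translation we may assume that the interval is $[-a,a]$. Let $\Phi(s)$ be the unique solution of $E\Phi=\hat e$, $\Pi\Phi=0$. Since $(\mathrm{Id}-\Pi)Q_\Delta=0$, formula (2.3) gives

$$\Delta\Phi=(\mathrm{Id}-\Pi)X_\Delta\hat e$$

for every minor $\Delta$ used there. These minors have no common zero, so $\Phi$ is entire.

Fix one $\Delta$. By the bound on the number of zeros, every $s$ is the center of a circle of radius at most $1/2$ on which $\delta\ge c>0$, with $c$ independent of $s$. Lemma 4.1 and the maximum principle yield

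$$|\Phi(s)|\le\omega(s)^N\max_{|s'-s|\le1}|\hat e(s')|\le C_k\|e\|_{C^k}(1+|s|)^{2N-k}e^{(a+N)|\operatorname{Re}s|}$$

for every $k$, where $N$ depends only on $E$. The Paley–Wiener theorem gives $g$ with $\hat g=\Phi$ and $b=N$. Fourier inversion gives the estimate with $k=2N+4$. It remains to take the real part of $g$. □

The next theorem controls the small divisors. For $p\in\mathbb R[s,z_1,\dots,z_q]$ and $h\in\mathbb R^q$, write $p^h(s)=p(s,e^{-h_1s},\dots,e^{-h_qs})$.

**Theorem 4.4** *Let $p_1,\dots,p_l\in\mathbb R[s,z_1,\dots,z_q]$ have greatest common divisor $1$. For almost every $h\in\mathbb R^q$, and for every $h$ if $q=1$, there is $N$ such that*

$$\max_i|p_i^h(s)|\ge\omega(s)^{-N}\qquad(|s|\ge N).\tag{4.1}$$

**Proof** We use induction on $q$, the case $q=0$ being clear. Write $z=(z',z_q)$, $h=(h',h_q)$ and $p_i=\sum_ja_{ij}(s,z')z_q^j$. By Gauss' lemma the $p_i$ are coprime in $\mathbb R(s,z')[z_q]$. Hence there are polynomials $b_i$ and $\rho\neq0$ with

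$$\sum_ib_i(s,z)\,p_i(s,z)=\rho(s,z').\tag{4.2}$$

If $q=1$, then $\rho$ is a polynomial in $s$, and (4.1) follows for every $h$.

In general, the polynomials $a_{ij}$ also have greatest common divisor $1$. Fix $h'$ with rationally independent components for which they satisfy (4.1). By induction, almost every $h'$ qualifies. Then $\rho^{h'}\not\equiv0$. Its set $Z$ of zeros does not depend on $h_q$, and Lemma 4.1 gives

$$\sum_{\zeta\in Z}\omega(\zeta)^{-2}<\infty.\tag{4.3}$$

For each $\zeta\in Z$ of large modulus, choose $i$ so that the polynomial $\psi_\zeta(z_q)=\sum_ja_{ij}^{h'}(\zeta)z_q^j$ has a coefficient of modulus at least $\omega(\zeta)^{-N}$. Write $\psi_\zeta(z_q)=c\prod_j(z_q-c_j)$. Every coefficient is bounded by $|c|\prod_j(1+|c_j|)$, so

$$|\psi_\zeta(z_q)|\ge\omega(\zeta)^{-N}\prod_j\frac{|z_q-c_j|}{1+|c_j|}.\tag{4.4}$$

Fix an integer $k\ge1$ and put $\varepsilon=\omega(\zeta)^{-2}$. Consider those $\tau\in[-k,k]$ for which

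$$|e^{-\tau\zeta}-c_j|<\varepsilon|e^{-\tau\zeta}|.\tag{4.5}$$

There are none if $c_j=0$. Otherwise $\tau\zeta$ lies within $2\varepsilon$ of a point of $-\log c_j+2\pi i\mathbb Z$. The segment $[-k\zeta,k\zeta]$ meets at most $k|\zeta|+2$ of these discs, each for a set of $\tau$ of length at most $4\varepsilon/|\zeta|$. For $|\zeta|\ge1$, the set (4.5) therefore has measure at most $4(k+2)\varepsilon$.

The degrees of the $\psi_\zeta$ are bounded. By (4.3) and the Borel–Cantelli lemma, almost every $\tau=h_q\in[-k,k]$ satisfies (4.5) for only finitely many pairs $(\zeta,j)$. Fix such an $h_q$. When (4.5) fails, we have for $z_q=e^{-h_q\zeta}$

$$\frac{1+|c_j|}{|z_q-c_j|}\le1+\frac{1+|z_q|}{\varepsilon|z_q|}\le\omega(\zeta)^N.$$

By (4.4), $\max_i|p_i^h(\zeta)|\ge\omega(\zeta)^{-N}$ for all but finitely many $\zeta\in Z$.

The derivatives of the $p_i^h$ are moderate. So a bound of the form (4.1) persists on the discs $|s-\zeta|\le\omega(\zeta)^{-\gamma}$ around these zeros, if $\gamma$ is large. At all other points of large modulus, the function $\delta$ associated with $\rho^{h'}$ satisfies $\delta(s)\ge\omega(s)^{-4\gamma}$. There (4.1) follows from Lemma 4.1 and (4.2).

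The set of $h$ for which (4.1) holds with some $N$ is a countable union of closed sets. Since $k$ was arbitrary, Fubini's theorem completes the induction. □

## 5. Necessary and sufficient conditions of controllability for polyhedral delay differential inclusions

**Theorem 5.1** *Let $d=0$. For arbitrary real coefficient matrices and positive delays, the following statements about smooth arcs of (2.1) are equivalent:*

*(a) the inclusion is controllable;*

*(b) the inclusion is uniformly controllable;*

*(c) $I(s)$ is the same set $I$ for all real $s$, and $R_I$ satisfies (L).*

*When they hold, there are $C,k$ such that the connecting arc in (b) can be chosen with*

$$\|x\|_{C^2[-H,L]}\le C\big(\|x^-\|_{C^k[-H,L]}+\|x^+\|_{C^k[-H,L]}\big).\tag{5.1}$$

**Proof** The implication (b)⇒(a) follows by applying (b) to $x^-$ and $x^+(\cdot-L)$.

*(a)⇒(c).* Let $I$ be the set of rows whose slack vanishes identically on every trajectory. Put $E=R_I$, and let $M$ consist of the other rows.

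By joining a trajectory to zero in both time directions, we obtain a trajectory with compact support that agrees with it on a prescribed compact interval. A finite sum of such arcs is a trajectory $y\in C_c^\infty$ for which no component of $M(D)y$ vanishes identically. For real $s$ we get $E(s)\hat y(s)=0$ and $M(s)\hat y(s)>0$, so $I(s)\subset I$. Conversely, $e^{st}v$ is a trajectory whenever $R(s)v\ge0$, so $I\subset I(s)$.

Let $x$ be a real smooth solution of $E(D)x=0$. Some locally finite nonnegative combination $z$ of translates of $y$ satisfies $M(D)(x+z)\ge0$. Both $z$ and $x+z$ are trajectories and can be brought to rest. By subtraction, there is a smooth solution of $E(D)g=0$ that equals $x$ for $t\le0$ and vanishes for large $t$. The same follows for complex solutions.

Let $\mathcal N$ be the Fréchet space of complex smooth solutions of $E(D)x=0$. For integers $T\ge1$ put

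$$\mathcal N_T=\{(x,g)\in\mathcal N^2:\ g=x\text{ on }(-\infty,0],\ g=0\text{ on }[T,\infty)\}.$$

The images of these Fréchet spaces under $(x,g)\mapsto x$ cover $\mathcal N$. By Baire's theorem, one image is of second category. By the open mapping theorem, that projection is onto and open. Hence there are $T,k,\varepsilon$ such that every $x\in\mathcal N$ with $\|x\|_{C^k[-k,k]}\le\varepsilon$ belongs to a pair $(x,g)\in\mathcal N_T$ with $\|g\|_{C^1[0,T]}\le1$.

Apply this, after scaling, to $x=e^{st}v$ with $v\in K(s)$. We get $\|g\|_{C^1[0,T]}\le\omega(s)^N|v|$. The function $u=sg-g'$ belongs to $\mathcal N$ and is supported in $[0,T]$. Therefore $\hat u(s')\in K(s')$ for all $s'$, while

$$\hat u(s)=-\int_0^T\big(e^{-st}g(t)\big)'dt=v.$$

For $|s-s'|\le1$ it follows that

$$\operatorname{dist}(v,K(s'))\le|\hat u(s)-\hat u(s')|\le T^2e^{T(|\operatorname{Re}s|+1)}\,\|u\|_\infty\,|s-s'|.$$

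This proves (L).

*(c)⇒(b).* Again put $E=R_I$, and let $M$ consist of the other rows. If either matrix has no rows, the steps concerning it are omitted.

For each real $s$, the definition of $I(s)$ gives a vector $v$ with $E(s)v=0$ and $M(s)v>0$. Theorem 3.2 provides $y\in C_c^\infty$ with

$$E(D)y=0,\qquad M(D)y\ge0,\qquad\text{no component of }M(D)y\text{ identically zero}.\tag{5.2}$$

Next we show that the rows in $I$ act as equations. For real $s$, summing the Farkas multipliers of these rows gives $\lambda\ge0$ with $R(s)^*\lambda=0$ and $\lambda_I>0$. Pairing with $v$ shows that the other components of $\lambda$ vanish. We can therefore apply Theorem 3.2 to the matrices $E^*$ and $\mathrm{Id}$. It gives nonzero smooth functions $\mu_i\ge0$, $i\in I$, supported in some interval $[-a,a]$, with $E^*(D)\mu=0$. Consequently, for every smooth $x$,

$$\sum_{i\in I}\mu_i*\big(R_i(D)x\big)=0.\tag{5.3}$$

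Suppose $x$ satisfies (2.1) on $[0,L]$, and let $t\in[2a,L-2a]$. Evaluate (5.3) at $t+\theta$, where $\mu_i(\theta)>0$. All the integrands are nonnegative, so $R_i(D)x(t)=0$. Thus $E(D)x=0$ on $[2a,L-2a]$.

Now let $x^\pm$ satisfy (2.1) on $[0,L]$. All lower bounds imposed on $L$ below depend only on $R$. Put $c=L/2$, let $\chi$ be a smooth step from $0$ to $1$ on $[c,c+1]$, and set

$$z=(1-\chi)x^-+\chi x^+.$$

For large $L$, the function $E(D)z$ agrees on $[2a,L-2a]$ with a smooth function $e$ supported in $[c,c+1+H]$.

Put $Y=(G_{E^*})^*$. Then $YE=0$, and $\ker Y(s)$ is the range of $E(s)$ for every $s$. The operator $Y(D)$ involves only fixed shifts. Hence, for large $L$, we have $Y(D)e=Y(D)E(D)z=0$ on an interval containing the support of $Y(D)e$. So $Y\hat e=0$. Lemma 4.3 now gives $g$ with $E(D)g=e$, supported in $[c-b,c+1+H+b]$.

Let $\Lambda=[c-b,c+1+2H+b]$, which lies in $[2a,L-2a]$ for large $L$. Outside $\Lambda$, the slack of $z-g$ is that of $x^-$ or $x^+$. On $\Lambda$ we have $E(D)(z-g)=0$. Choose a finite nonnegative combination $y_1$ of translates of $y$ with $M(D)y_1\ge1$ on $\Lambda$, and put

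$$x=z-g+\kappa y_1,\qquad\kappa=\max_\Lambda|M(D)(z-g)|.$$

Then $x$ satisfies (2.1) on $[0,L]$. For large $L$, the supports of $\chi'$, $g$ and $y_1$ lie in $(0,L-H)$, so $x$ has the required initial and final parts. Estimate (5.1) follows from Lemma 4.3 and the formula for $\kappa$. □

In particular, if $R(s)v>0$ is solvable for every real $s$, then the inclusion is controllable, whatever the arithmetic nature of the delays. When implicit equalities are present, we have the following result.

**Theorem 5.2** *Fix the coefficient matrices and let $d=0$. There is a set $\mathcal Z\subset(0,\infty)^q$ of Lebesgue measure zero, containing no vector of commensurate delays, with the following property. For $h\notin\mathcal Z$, the inclusion (2.1) is controllable in the class of smooth arcs if and only if*

*(i) $I(s)$ is the same set $I$ for all $s\in\mathbb R$;*

*(ii) $\operatorname{rank}R_I(s)$ is the same for all $s\in\mathbb C$.*

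**Proof** Necessity holds for all delays by Theorem 5.1. For sufficiency, regard $R$ as a polynomial matrix in $s$ and $z_j=e^{-h_js}$. For each $I$ and $r$, consider the minors of order $r$ of $R_I$. If they are not all zero, write them as $\rho p_1,\dots,\rho p_l$, where the $p_i$ have greatest common divisor $1$. Apply Theorem 4.4 to these finitely many families, and take $h$ outside the exceptional sets.

Suppose $E=R_I$ has constant rank $r$. The case $r=0$ is trivial. Otherwise $\rho^h$ has no zero, so $|\rho^h|\ge\omega^{-N}$ by Lemma 4.1. The $p_i^h$ have no common zero, so (4.1) extends to all $s$ by compactness. Thus at every $s$ some minor of order $r$ has modulus at least $\omega(s)^{-N}$.

Since $E$ is moderate, its least nonzero singular value is also at least $\omega(s)^{-N}$. For $v\in K(s)$ and $|s-s'|\le1$ we obtain

$$\operatorname{dist}(v,K(s'))\le\omega(s')^N\big|(E(s')-E(s))v\big|.$$

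This gives (L), and Theorem 5.1 applies.

If all the delays are integer multiples of $\tau$, then $R$ is a polynomial matrix in $s$ and $e^{-\tau s}$. The same argument applies with the case $q=1$ of Theorem 4.4, which has no exceptions. □

For a nonconic mapping $F$ we obtain a sufficient condition. The proof is a version of the staircase argument (compare [14]).

**Corollary 5.3** *Let $d$ be arbitrary, let $\bar x$ be a constant trajectory, and let $J$ be the set of rows active at $\bar x$. Suppose that the inclusion $R_J(D)x\ge0$ satisfies (c). Let $x^\pm$ be trajectories of (2.1) that are bounded together with each of their derivatives, and whose slacks in the rows outside $J$ are at least $\varepsilon>0$. Then some trajectory equals $x^-$ for $t\le0$ and equals $x^+$ for large $t$.*

**Proof** The functions $x^\pm-\bar x$ satisfy $R_J(D)x\ge0$. By Theorem 5.1, there are solutions $g_j$ of this inclusion that pass from $x^--\bar x$ to $x^+-\bar x$ during $[jL,(j+1)L]$. By (5.1), they are uniformly bounded in $C^2$.

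Put $x=\bar x+k^{-1}\sum_{j=0}^{k-1}g_j$. The rows in $J$ are satisfied. At each time, all but at most one of the functions $\bar x+g_j$ have the slack of $x^-$ or $x^+$. So the other rows have slack at least $((k-1)\varepsilon-C)/k$, which is positive for large $k$. □

We return to the problem of [6], now with several delays:

$$\text{minimize }\int_0^Tf(x(t),t)\,dt+\varphi_0(x(T))\tag{PC}$$

over arcs in $W^{2,1}[0,T]$ that have a given continuous history, satisfy (2.1) almost everywhere, and meet the conditions $x(0)=\beta$, $x(T)\in\Omega$. We assume that $f$ is continuous and is convex in $x$.

**Corollary 5.4** *Suppose that $R$ satisfies (c) and that $d_i=0$ for $i\in I$. There is $L_0$, depending only on $R$, such that every optimal arc $\tilde x$ of (PC) with $T>2L_0$ has the following properties on $(L_0,T-L_0)$. The rows in $I$ are active, and there is a distribution $\lambda$ for which*

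$$B^*\lambda''+A_1^*\lambda'-A_0^*\lambda-\sum_jA_{2,j}^*\lambda(\cdot+h_j)=\xi,\qquad\xi(t)\in\partial f(\tilde x(t),t)\ \text{a.e.}\tag{5.4}$$

*For $i\notin I$, $\lambda_i$ is a nonnegative measure that vanishes on every open set where the $i$-th slack is essentially bounded away from zero.*

**Proof** Activity follows from (5.3), applied to mollifications of $\tilde x$. Keep the notation $E,M$, let $w$ be the slack of $\tilde x$ in the rows of $M$, and put

$$J'(z)=\int_0^Tf'(\tilde x(t),t;z(t))\,dt,$$

where $f'$ is the directional derivative in $x$. Consider triples $(u,\psi,e)$ of test functions on $(L_1,T-L_1)$ such that $\hat e(s)$ lies in the range of $E(s)$ for all $s$. Define

$$\pi(u,\psi,e)=\inf\big\{J'(z+u):\ z\in C_c^\infty(0,T),\ \theta\ge0,\ E(D)z=e,\ M(D)z+\theta w\ge\psi\text{ a.e.}\big\}.$$

If $L_1$ is large, in terms of $R$ only, then Lemma 4.3 and (5.2) bound $\pi$ from above by a multiple of a $C^k$ norm. If $z$ is admissible for the zero triple, then $\tilde x+\varepsilon z$ is feasible for small $\varepsilon>0$. Optimality therefore gives $\pi(0)=0$. Hence $\pi$ is finite and sublinear.

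By the Hahn–Banach theorem, there are distributions $\xi$ and $\lambda=(\lambda_M,\lambda_E)$ such that

$$\langle\xi,u\rangle+\langle\lambda_M,\psi\rangle+\langle\lambda_E,e\rangle\le\pi(u,\psi,e).$$

The triples $(u,0,0)$ give $\langle\xi,u\rangle\le J'(u)\le C\|u\|_{L^1}$. So $\xi$ is a bounded function with $\xi(t)\in\partial f(\tilde x(t),t)$ almost everywhere. The triples $(0,\psi,0)$ with $\psi\le\theta w$ give $\langle\lambda_M,\psi\rangle\le0$, which proves the assertions about $\lambda_M$.

Finally, the triples $\pm(-z,M(D)z,E(D)z)$ give $\langle\lambda,R(D)z\rangle=\langle\xi,z\rangle$ for $z$ supported in $(L_1,T-L_1-H)$. This is (5.4), with $L_0=L_1+H$. □

Relation (5.4) is the Euler–Lagrange inclusion of [6] in normal form, with the state constraints included among the rows. No qualification condition on the history or the target is needed. The corollary does not assert the transversality conditions of [6], nor that $\lambda$ is a function.

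**Example 5.5** Let $a,b>0$, and consider an oscillator with a nonnegative control and a nonnegative state:

$$x''(t)+bx'(t)+ax(t-h)\ge0,\qquad x(t)\ge0.$$

Here $I(s)=\emptyset$ exactly when $s^2+bs+ae^{-hs}>0$, and this holds for large $s$. By Theorem 5.1, the inclusion is controllable if and only if this function is positive on $\mathbb R$, that is,

$$h>\max_{0<\sigma<b}\frac1\sigma\ln\frac{\sigma(b-\sigma)}a.$$

For $b^2>4a$ the threshold is positive. Thus a sufficiently long delay makes an uncontrollable overdamped system controllable.

**Example 5.6** The exceptional set in Theorem 5.2 cannot be removed. The underlying effect of Liouville numbers is known in the theory of delay equations [10]. Consider

$$x_1(t)-x_1(t-h_1)=x_2(t)+x_2(t-h_2),$$

with $\theta=h_2/h_1$ irrational. Conditions (i) and (ii) hold. At $s=2\pi ik/h_1$ the kernel is spanned by $(1,0)$. At $s'=\pi il/h_2$, with $l$ odd, it is spanned by $(0,1)$.

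Hence (L) fails if for every $N$ there are $k\ge N$ and an odd $l$ with $|\theta-l/(2k)|<k^{-N}$. Such irrational ratios form a dense $G_\delta$ set. This system is therefore controllable for almost every pair of delays, and uncontrollable for a residual set of pairs.

**Example 5.7** Smooth arcs cannot be replaced by $W^{2,1}_{\rm loc}$ arcs in Theorem 5.1. The system $x_1(t)-x_1(t-h)=x_2(t)$, $x_2'=x_3$ satisfies (i) and (ii). If all three components belong to $W^{2,1}_{\rm loc}$, then $x_2''$ is continuous. A jump of $x_1''$ therefore recurs forever, and such an arc cannot be brought to rest.
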